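# Exactly unbiased semiparametric circular density estimation

Claude

*Autonomous unpublished manuscript*

**Abstract:** A kernel estimator with a parametric start loses its leading bias term when the start is correct. We ask when the bias can be removed altogether, at a fixed sample size. With direction and concentration both unknown, an unbiased density estimator with finite mean integrated squared error (MISE) requires exactly three observations for the wrapped Cauchy family, four for the von Mises family and five for the wrapped normal family. No other wrapped stable family has an unbiased density estimator at any sample size. A wrapped Student family has one if and only if its number of degrees of freedom is an odd integer.

We then consider any rotation-invariant model of positive densities with absolutely convergent Fourier series. If it has an unbiased estimator with finite MISE, it has a semiparametric one, possibly taking negative values. This estimator has zero bias and MISE $O(1/n)$ on the model, and attains the minimax rate over the uniformly bounded densities in every Sobolev ball. For the von Mises start we also give a nonnegative, exactly unbiased modification of the Jones–Signorini–Hjort estimator, for any polynomially bounded smoothing parameter.

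**Keywords:** Circular data, Diophantine equations, Parametric start, Unbiased estimation, von Mises kernel, Wrapped distributions

**MSC:** 62G07, 62H11, 62F10

## 1 Introduction

A semiparametric density estimator fits a parametric model and then corrects the fit nonparametrically. Hjort and Glad (1995) (HG) used one multiplicative kernel correction, and Jones, Signorini and Hjort (1999) (JSH) used two. Ziane, Zougab, Bedouhene and Adjabi (2025) carried both methods to the circle. They work with a von Mises start, name wrapped distributions among the alternatives, and point to the prospect of an unbiased estimator in favourable cases. These papers show that the leading term of the bias vanishes on the model. They leave open whether the bias itself can vanish, and for which starts.

Rosenblatt (1956) showed that no estimator is unbiased for all continuous densities; see also Bickel and Lehmann (1969) and Liu and Brown (1993). For parametric families, the classical positive results condition on a complete sufficient statistic (Kolmogorov, 1950; Lumel'skii and Sapozhnikov, 1969). Seheult and Quesenberry (1971) asked which families have unbiased density estimators, and reduced the question to finding an absolutely continuous unbiased estimator of the distribution. Mattner (1996) showed that the order statistic is generically complete even in smooth parametric models, so the answer is often negative.

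Flat-top kernels are unbiased for densities with a known bound on their spectrum, such as the cardioid (Chacón et al., 2007; Tsuruta, 2026). Jabbar et al. (2026) study unbiased estimation of the von Mises concentration. To our knowledge, the existence question has not been settled for the wrapped normal, stable or Student families, which are neither exponential families nor band-limited.

This paper has two objectives. The first is to settle that question. The answer, given in Table 1, is arithmetic in nature.

*Table 1: Least sample size for an unbiased density estimator with finite MISE, with direction and concentration unknown. "None" means that there is no unbiased estimator at any sample size, even with infinite MISE.*

| Start | Least sample size |
|---|---|
| Wrapped Cauchy, and wrapped Student with odd degrees of freedom | 3 |
| von Mises | 4 |
| Wrapped normal | 5 |
| Every other wrapped stable family | None |
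| Every other wrapped Student family | None |

The second objective is to show that, whenever the least sample size is finite, zero bias on the model is compatible with optimal nonparametric rates away from it.

Section 2 puts unbiasedness in Fourier form, and Section 3 proves Table 1. Section 4 constructs the semiparametric estimator for a general start. Section 5 gives the unbiased JSH estimator, and Section 6 concludes.

## 2 Unbiased circular density estimators (A brief review)

Densities on $\mathbb T=\mathbb R/2\pi\mathbb Z$ are taken with respect to the uniform probability measure, written $d\theta$. The $L^2$ norm is $\|\cdot\|$, and for $\gamma\ge0$ we set
$$a_j(f)=\int e^{ij\theta}f(\theta)\,d\theta,\qquad \|f\|_\gamma^2=\sum_{j\in\mathbb Z}(1+|j|)^{2\gamma}|a_j(f)|^2 .$$
The observations $\Theta_1,\dots,\Theta_n$ are independent with a common density. Positive constants $c,C$ may change from line to line.

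An estimator is a real measurable function $\hat f(\theta;x)$ on $\mathbb T\times\mathbb T^n$. It is *unbiased on a model* $\mathcal G$ if, for every $g\in\mathcal G$, we have $E_g\int|\hat f|<\infty$ and $E_g\hat f=g$ almost everywhere. We assume:

**A1.** $\mathcal G$ is closed under rotations, and each of its members is strictly positive with an absolutely convergent Fourier series.

All families in Table 1 satisfy A1. Under A1, the integrability requirement means $\hat f\in L^1(\mathbb T^{n+1})$, and finite MISE on the model means $\hat f\in L^2(\mathbb T^{n+1})$. Let $m(\mathcal G)$ be the least $n$ for which an unbiased estimator with finite MISE exists. One then exists for every larger $n$.

For $k\in\mathbb Z^n$ write $\Sigma k=k_1+\dots+k_n$. The next lemma is a Fourier form of the minimum-norm approach of Barankin (1949).

**Lemma 2.1.** *Assume A1, and consider the following equations in $w:\mathbb Z^n\to\mathbb C$:*
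$$\sum_{\Sigma k=j}w(k)\prod_{i=1}^n a_{k_i}(g)=a_j(g)\qquad(j\in\mathbb Z,\ g\in\mathcal G).\tag{1}$$

*(i) If an unbiased estimator exists, then (1) has a solution with $w(k)\to0$ as $|k|\to\infty$.*

*(ii) An unbiased estimator with finite MISE exists if and only if (1) has a solution in $\ell^2$. The estimator can then be taken to integrate to one and to have the form $\Phi(\Theta_1-\theta,\dots,\Theta_n-\theta)$, with $\Phi\in L^2(\mathbb T^n)$.*

*Proof.* Averaging $\hat f(\theta+s;x_1+s,\dots,x_n+s)$ over $s$ preserves unbiasedness and membership of $L^1$ or $L^2$. The average has the form $\Phi(x_1-\theta,\dots,x_n-\theta)$. Put $w(k)=\int\Phi(y)e^{-ik\cdot y}dy$. The expectation of the averaged estimator is
$$\int\Phi(y)\prod_i g(y_i+\theta)\,dy=\sum_k w(k)e^{-i\theta\Sigma k}\prod_i a_{k_i}(g),$$
so unbiasedness is equivalent to (1). The Riemann–Lebesgue lemma gives (i), and Parseval's identity gives necessity in (ii).

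Conversely, take an $\ell^2$ solution. On $\{\Sigma k=0\}$, replace it by the indicator of $k=0$, which preserves (1). Then $\Phi(y)=\operatorname{Re}\sum_k w(k)e^{ik\cdot y}$ has the required properties. □

To construct a solution it suffices to treat $j\ge1$, since we may set $w(-k)=\overline{w(k)}$.

Suppose that $m=m(\mathcal G)<\infty$. Fix $\Phi$ as in Lemma 2.1(ii) with $n=m$, and let $w$ be its Fourier coefficients. Define
$$A(h_1,\dots,h_m)(\theta)=\int\Phi(y)\prod_i h_i(y_i+\theta)\,dy,\qquad A(f)=A(f,\dots,f).$$
Thus $A(f)$ is the mean of the estimator under $f$, and $A(g)=g$ on $\mathcal G$. Apply the Cauchy–Schwarz inequality to each Fourier coefficient and use $1+|\Sigma k|\le\prod_i(1+|k_i|)$. This gives
$$\|A(h_1,\dots,h_m)\|_\gamma\le\|w\|_{\ell^2}\prod_i\|h_i\|_\gamma\qquad(\gamma\ge0).\tag{2}$$

**Remark 1.** Only parametric models can have $m(\mathcal G)<\infty$, in the following sense. Apply (2) with $\gamma=0$ and with $w$ restricted to $|\Sigma k|>J$. Given $L$, we can choose $J$ so that
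$$\sum_{|j|>J}|a_j(g-g')|^2\le\tfrac12\|g-g'\|^2$$
for all $g,g'\in\mathcal G$ of norm at most $L$. Such densities are therefore determined by their first $J$ trigonometric moments.

## 3 Parametric starts that can be estimated without bias

### 3.1 The start is wrapped stable

Fix $\alpha\in(0,2]$ and $\beta\in[-1,1]$. The wrapped stable family has moments $a_j=\exp\{ij\mu-t\psi(j)\}$, with $\mu\in\mathbb T$ and $t>0$ unknown. Here $\psi(0)=0$ and, for $j\ne0$,
$$\psi(j)=\begin{cases}|j|^\alpha\{1-i\beta\operatorname{sgn}(j)\tan(\pi\alpha/2)\},&\alpha\ne1,\\ |j|\{1+i\beta(2/\pi)\operatorname{sgn}(j)\log|j|\},&\alpha=1.\end{cases}$$
The wrapped normal family is $\alpha=2$, and the wrapped Cauchy family is $(\alpha,\beta)=(1,0)$.

**Theorem 3.1.** *We have $m(\mathcal G)=3$ for the wrapped Cauchy family and $m(\mathcal G)=5$ for the wrapped normal family. No other wrapped stable family has an unbiased density estimator, for any $n$.*

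*Proof.* **Step 1: reduction to counting.** Define the finite set
$$R_n(j)=\Big\{k\in\mathbb Z^n:\ \Sigma k=j,\ \sum_i\psi(k_i)=\psi(j)\Big\},\qquad r_n(j)=|R_n(j)|.$$
For bounded $w$, the $j$th equation in (1) has the form $\sum_\lambda c_\lambda e^{-t\lambda}=0$ for all $t>0$. The series converges absolutely, and each half-plane $\operatorname{Re}\lambda\le C$ contains finitely many exponents.

All the $c_\lambda$ must vanish. Otherwise, let $x$ be the least real part of an exponent with $c_\lambda\neq0$. Multiplying by $e^{tx}$ shows that a nonzero finite trigonometric sum tends to zero as $t\to\infty$, which is impossible.

Hence (1) forces $\sum_{k\in R_n(j)}w(k)=1$. Conversely, (1) is solved by putting $w=1/r_n(j)$ on each $R_n(j)$ and $w=0$ elsewhere. By Lemma 2.1 and the Cauchy–Schwarz inequality:

- an unbiased estimator can exist only if $r_n(j)\to\infty$ as $j\to\infty$;
- one with finite MISE exists if and only if $\sum_{j\ge1}1/r_n(j)<\infty$.

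From now on $j\ge1$. We call the $n$ permutations of $(j,0,\dots,0)$ the *trivial* elements of $R_n(j)$.

**Step 2: the Cauchy family.** Here $R_n(j)$ consists of the nonnegative vectors with sum $j$. So $r_n(j)=\binom{j+n-1}{n-1}$, and the series converges exactly when $n\ge3$.

**Step 3: the normal family.** The equations are $\sum k_i=j$ and $\sum k_i^2=j^2$. If a sum of four squares is divisible by 8, all four are even. Thus $r_4(2^l)=r_4(2)$ for all $l\ge1$, and four observations do not suffice.

For $n=5$ we use the substitution from Cauchy's proof of the polygonal number theorem (see Nathanson, 1987). Let $s\in[j/2,j]$ be odd and put $M=8js-5s^2$. Then $M\ge j^2$ and $M\equiv3\pmod 8$.

By the theorems of Gauss and Siegel (see Grosswald, 1985), every positive integer $M\equiv3\pmod8$ has at least $c_\varepsilon M^{1/2-\varepsilon}$ integer representations $M=y_1^2+y_2^2+y_3^2$. All the $y_i$ are odd. Changing the sign of $y_3$ shows that exactly half of the representations satisfy $4\mid s+y_1+y_2+y_3$. Each of these gives integers
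$$k_1=\tfrac{s+y_1+y_2+y_3}4,\quad k_2=\tfrac{s+y_1-y_2-y_3}4,\quad k_3=\tfrac{s-y_1+y_2-y_3}4,\quad k_4=\tfrac{s-y_1-y_2+y_3}4,\quad k_5=j-s.$$
Their sum is $j$, and their sum of squares is $(s^2+M)/4+(j-s)^2=j^2$. Distinct choices of $(s,y)$ give distinct vectors. Taking $\varepsilon=1/4$ and summing over $s$ yields $r_5(j)\ge cj^{3/2}$, so five observations suffice.

**Step 4: $\alpha<1$, or $\alpha<2$ with $\beta\ne0$.** We show that only trivial elements occur. If $\alpha<1$, then $j^\alpha\le\sum|k_i|^\alpha$, with equality only for trivial $k$.

If $1<\alpha<2$ and $\beta\ne0$, comparing real and imaginary parts shows that every $k_i\ge0$. The equations $\sum k_i/j=\sum(k_i/j)^\alpha=1$ then make $k$ trivial.

If $\alpha=1$ and $\beta\ne0$, the real part gives $k_i\ge0$. The imaginary part gives $\sum k_i\log k_i=j\log j$, which again makes $k$ trivial.

**Step 5: $1<\alpha<2$ and $\beta=0$.** A nontrivial element of $R_n(j)$ gives a solution of
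$$k_1^\alpha+\dots+k_l^\alpha=j^\alpha,\qquad 1\le k_i<j,\quad 2\le l\le n.\tag{3}$$
It suffices to show that (3) has no integer solution for infinitely many primes $j$.

Suppose first that $\alpha=p/q$ in lowest terms, so that $q\ge2$. Let $j$ be a prime not dividing $q$. The discriminant of $X^q-k_i$ is prime to $j$. Hence $j$ is unramified in $\mathbb Q(k_1^{1/q},\dots,k_l^{1/q})$. This field cannot contain $j^{p/q}$, whose valuation at a prime above $j$ would be $p/q$. So (3) has no solution.

Now let $\alpha$ be irrational, and put
$$V_l=\Big\{x\in(0,1)^l:\ \sum_i x_i^\alpha=1\Big\}.$$
This set is definable in the real exponential field, which is o-minimal (Wilkie, 1996). We use the theorem of Pila and Wilkie (2006): a set definable in an o-minimal expansion of the real field, and containing no connected semialgebraic set of positive dimension, has $O(H^\varepsilon)$ rational points of height at most $H$, for every $\varepsilon>0$.

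To check the hypothesis, suppose that $V_l$ contains such a semialgebraic set. It then contains a nonconstant analytic arc $x(t)$ whose coordinates are algebraic functions. In the identity $\sum_i x_i(t)^\alpha-1=0$, collect the terms coming from proportional functions. Every nonconstant class receives a positive coefficient. We obtain a nontrivial linear relation among powers $y_r^\alpha$ of pairwise nonproportional algebraic functions $y_r$.

Among all such relations, now allowing algebraic functions $h_r$ as coefficients, take a shortest one:
$$\sum_r z_r=0,\qquad z_r=h_ry_r^\alpha\not\equiv0 .$$
It has at least two terms, and each $z_r'/z_r$ is algebraic. Differentiation gives the shorter relation $\sum_r(z_r'/z_r-z_1'/z_1)z_r=0$, which must be trivial. So $z_2/z_1$ is constant, and $(y_2/y_1)^\alpha$ is algebraic. Since $y_2/y_1$ is algebraic and nonconstant, the function $y\mapsto y^\alpha$ is algebraic. This is false for irrational $\alpha$.

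Therefore $V_2,\dots,V_n$ together have $O(H^{1/2})$ rational points of height at most $H$. A solution of (3) with $j$ prime gives the point $(k_1/j,\dots,k_l/j)$, of height exactly $j$. There are at least $cH/\log H$ primes up to $H$, so infinitely many primes admit no solution. □

For the wrapped normal family, the estimator obtained is the $L^2$-convergent series
$$\hat f(\theta)=1+2\sum_{j\ge1}\frac1{r_5(j)}\sum_{k\in R_5(j)}\cos(k_1\Theta_1+\dots+k_5\Theta_5-j\theta).$$

**Remark 2.** For $1<\alpha<2$ the obstruction comes from the unknown concentration. Indeed, let $\mathcal G$ consist of the rotations of one density $g$, and put $p_j=|a_j(g)|^2$. By the Cauchy–Schwarz inequality, the least value of $\sum|w(k)|^2$ in (1) is $\sum_{j:\,p_j>0}p_j/p^{*n}(j)$, where $p^{*n}$ is the $n$-fold convolution. For a wrapped stable density with $\alpha>1$, the bound $p^{*2}(j)\ge p_{\lfloor j/2\rfloor}p_{\lceil j/2\rceil}$ makes this sum finite for $n=2$. Two observations thus suffice when $t$ is known.

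### 3.2 The start is wrapped Student

Fix the number of degrees of freedom $d>0$ and put $s=d/2$. The wrapped Student family has moments $a_j=e^{ij\mu}\varphi(t|j|)$, with $\mu\in\mathbb T$ and $t>0$ unknown. Here $\varphi(0)=1$ and
$$\varphi(z)=\frac{z^sK_s(z)}{2^{s-1}\Gamma(s)},$$
where $K_s$ is the modified Bessel function of the second kind.

**Theorem 3.2.** *If $d$ is an odd integer, then $m(\mathcal G)=3$. Otherwise there is no unbiased density estimator, for any $n$.*

*Proof.* We regard $\varphi$ as a function on the Riemann surface of the logarithm, and use two standard facts (Olver et al., 2010, §§10.34 and 10.40). First, $e^z\varphi(z)$ has polynomial growth in $\{|z|\ge1,\ |\arg z|\le5\pi/4\}$. Second,
$$\varphi(ze^{2\pi i})=c_1\varphi(z)+c_2\varphi(ze^{\pi i}),\qquad c_1=-e^{2\pi is},\quad c_2=2e^{\pi is}\cos\pi s.\tag{4}$$

Let $\Omega=\{|z|\ge1,\ -\pi\le\arg z\le\pi/4\}$. We also need a uniqueness property.

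(U) A holomorphic function of polynomial growth on $\Omega$ that decays exponentially along the positive axis is zero.

To see this, use the variable $z^{4/5}$, restrict to a half-plane, and divide by a power of the variable. The result is a bounded holomorphic function on a half-plane that decays faster than every exponential along an interior ray. It vanishes by the Phragmén–Lindelöf principle.

**Step 1: removing negative frequencies.** Let $w$ be a bounded solution of (1). For $j\ge1$, let $S_j$ be the set of nonnegative $k\in\mathbb Z^n$ with $\Sigma k=j$, and put
$$F(t)=\sum_{k\in S_j}w(k)\prod_i\varphi(tk_i)-\varphi(tj).$$
Every other $k$ with $\Sigma k=j$ has $\sum|k_i|\ge j+2$. Also $\varphi(x)\le Ce^{-x(j+1)/(j+2)}$ for $x\ge0$. So (1) gives $F(t)=O(e^{-(j+1)t})$ as $t\to\infty$. Applying (U) to $e^{jz}F(z)$ yields
$$F\equiv0.\tag{5}$$

**Step 2: $d$ is odd.** Letting $t\to0$ in (5) gives $\sum_{S_j}w(k)=1$. For $n=2$ this implies $\sum_{S_j}|w(k)|^2\ge1/(j+1)$, so $m(\mathcal G)\ge3$.

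Now take $n=3$. We have $\varphi(x)=P(x)e^{-x}$ for a polynomial $P$. For fixed $t$ and $j$, the product $\prod_i\varphi(tk_i)$ is therefore a polynomial in $k/j$ on $S_j$, of degree at most $3\deg P$.

Such polynomials $q$, restricted to the unit simplex, form a finite-dimensional space. On this space the quadratic forms $j^{-2}\sum_{S_j}|q(k/j)|^2$ are Riemann sums converging to a positive definite form. Hence, for all large $j$,
$$|q(1,0,0)|^2\le Cj^{-2}\sum_{k\in S_j}|q(k/j)|^2 .$$
By the Riesz representation theorem there are weights on $S_j$ with $\sum w(k)q(k/j)=q(1,0,0)$ for all $q$, and with $\sum|w(k)|^2\le Cj^{-2}$. They solve the $j$th equation in (1). For the finitely many remaining $j$, put unit weight at $(j,0,0)$. Lemma 2.1 gives $m(\mathcal G)=3$.

**Step 3: $d$ is not odd.** Now $c_2\ne0$. Give the variable $X_k$ weight $k$, and put $x_k(z)=\varphi(kz)$ for $k\ge1$. We claim that no nonzero weighted homogeneous polynomial $Q$ satisfies $Q(x_1,x_2,\dots)\equiv0$. This is a variant of the algebraic independence of Bessel functions (Siegel, 1929), and we prove it directly.

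Take a counterexample of least weight $j$. Necessarily $j\ge1$. Put $y_k(z)=\varphi(kze^{\pi i})$. Continuation around the origin and (4) give $Q(c_1x+c_2y)\equiv0$.

Expand this identity. The terms of weight $l$ in the $y$ variables sum to $e^{(2l-j)z}G_l(z)$, where $G_l$ has polynomial growth on $\Omega$. If some $G_l$ were nonzero, the one with the largest index would decay exponentially along the positive axis, contrary to (U). So all the $G_l$ vanish.

Let $X_k$ be the variable of least index occurring in $Q$. The identity $G_k\equiv0$ says that
$$c_2\,y_k\,\frac{\partial Q}{\partial X_k}(c_1x)\equiv0.$$
Thus $X\mapsto(\partial Q/\partial X_k)(c_1X)$ is a counterexample of weight $j-k$. This contradiction proves the claim.

Apply the claim to (5) and read off the coefficient of $X_j$. The values of $w$ at the $n$ permutations of $(j,0,\dots,0)$ must sum to one, for every $j\ge1$. This is incompatible with Lemma 2.1(i). □

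### 3.3 The start is von Mises

Let $\mathcal G$ consist of the densities $\exp\{\kappa\cos(\theta-\mu)\}/I_0(\kappa)$, with $\mu\in\mathbb T$ and $\kappa\ge0$. The resultant $T_n=\sum_{l=1}^n e^{i\Theta_l}$ is complete and sufficient. Let $\rho_n$ be its planar density under the uniform law.

For $n\ge3$, the classical Rao–Blackwell estimator is the conditional density of $\Theta_1$ given $T_n$:
$$u_n(\theta)=\frac{\rho_{n-1}(T_n-e^{i\theta})}{\rho_n(T_n)}.\tag{6}$$
It is a probability density. By the Lehmann–Scheffé theorem, applied to each Fourier coefficient, it has the least MISE among unbiased estimators. It remains to decide when this MISE is finite.

**Theorem 3.3.** *For the von Mises family, $m(\mathcal G)=4$.*

*Proof.* We have $\rho_2(y)=\{\pi^2|y|\sqrt{4-|y|^2}\}^{-1}$ for $|y|<2$. When $1<|T_3|<3$, the circle $\theta\mapsto T_3-e^{i\theta}$ crosses $|y|=2$ transversally, so $\|u_3\|=\infty$. Thus three observations do not suffice.

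Put $v_z(\theta)=\rho_3(z-e^{i\theta})$. Under the uniform law,
$$E\|u_4\|^2=\int_{|z|<4}\frac{\int v_z^2\,d\theta}{\int v_z\,d\theta}\,dz .\tag{7}$$
Borwein et al. (2012) show that, for $x=|y|<3$,
$$\rho_3(y)=\frac{\sqrt3}{\pi^2(3+x^2)}\;{}_2F_1\Big(\tfrac13,\tfrac23;1;\frac{x^2(9-x^2)^2}{(3+x^2)^3}\Big).$$
The last argument lies in $[0,1]$ and equals one only at $x=1$. So $\rho_3\ge c$ on $|y|<3$, and $\rho_3\le C$ on $|y|\ge3/2$. Moreover $\rho_3\in L^2(\mathbb R^2)$, because its Fourier transform $J_0(|\xi|)^3$ is $O(|\xi|^{-3/2})$.

For $|z|\ge5/2$, the integrand in (7) is at most $\sup v_z\le C$. For $|z|<5/2$, at least half of the angles satisfy $|z-e^{i\theta}|^2\le|z|^2+1<9$. The denominator is then at least $c/2$, and the numerator has integral over $z$ at most $\int\rho_3^2$. So (7) is finite. □

## 4 The unbiased semiparametric estimator and its properties

Assume A1 and $m=m(\mathcal G)<\infty$, and let $n\ge2m$. Take two disjoint subsamples of size $N=\lfloor n/2\rfloor$, with empirical measures $P'$ and $P''$. Within each subsample, average the estimator of Lemma 2.1(ii) over $\lfloor N/m\rfloor$ disjoint groups of $m$ observations. Call the results $U'$ and $U''$.

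For $l\ge1$, let $\Pi_l$ be the projection onto the $2^l$ frequencies with $2^{l-1}\le|j|<2^l$, and put $\delta_l=(2^l/N)^{1/2}$. Define
$$\hat f=U''+\sum_{l\ge1}\xi_l\,\Pi_l(P''-U''),\qquad \xi_l=\mathbf 1\{2^l\le N,\ \|\Pi_l(P'-U')\|>5\delta_l\}.\tag{8}$$
The correction is a form of block thresholding (Hall et al., 1998), with the blocks selected on one subsample and estimated on the other. It uses no knowledge of the smoothness of the density.

### 4.1 Asymptotic properties

We use the following consequence of Bousquet (2002). Let $Z$ be the supremum of the centred averages of $N$ independent, identically distributed observations over a separable class of functions. Suppose the centred functions are bounded by $b$ and have variance at most $v$. Then, for $x>0$,
$$\Pr\{Z>2EZ+\sqrt{2vx/N}+4bx/(3N)\}\le e^{-x}.$$

Let $\Pi$ project onto a symmetric set of $D$ frequencies, and let $P_N$ be the empirical measure of a sample from $f\le L$. Then $Z=\|\Pi(P_N-f)\|$ is such a supremum, with $b=2\sqrt D$, $v=L$ and $EZ^2\le D/N$. Since $L\ge1$, for every $M\ge D$ we obtain
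$$\Pr\big\{\|\Pi(P_N-f)\|>3\sqrt{M/N}\big\}\le\exp\{-\min(M,\sqrt N)/(8L)\}.\tag{9}$$

**Theorem 4.1.** *Assume A1, $m(\mathcal G)<\infty$ and $n\ge2m(\mathcal G)$.*

*(i) The estimator (8) integrates to one and is exactly unbiased on $\mathcal G$.*

*(ii) For every density $f\le L$,*
$$E_f\|\hat f-f\|^2\le\frac Cn+C\sum_{l\ge1}\min\Big\{\|\Pi_l(f-A(f))\|^2,\ \frac{2^l}n\Big\},$$
*where $C$ depends only on $L$ and $\Phi$. In particular, the MISE is $O(1/n)$ at every member of $\mathcal G$.*

*Proof.* Under $g\in\mathcal G$, both $U''$ and $P''$ have mean $g$, and they are independent of the $\xi_l$. The correction terms integrate to zero. This proves (i).

For (ii), put
$$\Delta_l=\|\Pi_l(f-A(f))\|,\qquad Y_l=\|\Pi_l(P'-f)\|,\qquad Z_l=\|\Pi_l(U'-A(f))\|,\qquad v_l=EZ_l^2 .$$
We have $EY_l^2\le\delta_l^2$ and $\sum_lv_l\le L^m\|w\|_{\ell^2}^2/\lfloor N/m\rfloor\le C/n$. Independence of the subsamples gives
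$$E\|\hat f-f\|^2\le\sum_l(v_l+B_l),\qquad B_l=\delta_l^2\Pr(\xi_l=1)+\Delta_l^2\Pr(\xi_l=0).$$
There are three cases.

- If $2^l\le N$ and $\Delta_l\le\delta_l$, then $\xi_l=1$ requires $Y_l>3\delta_l$ or $Z_l>\delta_l$. By (9) and Markov's inequality, $B_l\le\delta_l^2\exp\{-2^{l/2}/(8L)\}+v_l+\Delta_l^2$.
- If $2^l\le N$ and $\Delta_l>\delta_l$, then $\xi_l=0$ implies $\Delta_l\le5\delta_l+Y_l+Z_l$. Hence $B_l\le C(\delta_l^2+v_l)$.
- If $2^l>N$, then $B_l=\Delta_l^2$. Here $\delta_l>1$, and $\Delta_l\le C$ by (2), so $B_l\le C\min(\Delta_l^2,\delta_l^2)$.

Since $\sum_l\delta_l^2\exp\{-2^{l/2}/(8L)\}\le C/n$, summation proves the bound. On $\mathcal G$ all the $\Delta_l$ vanish. □

**Corollary 1.** *Under the assumptions of Theorem 4.1, let $\gamma>0$, $f\le L$ and $\|f\|_\gamma\le L$. Then*
$$E_f\|\hat f-f\|^2\le Cn^{-2\gamma/(2\gamma+1)}.$$
*If also $\|f-g\|_\gamma\le\varepsilon$ for some $g\in\mathcal G$ with $\|g\|_\gamma\le L$, then*
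$$E_f\|\hat f-f\|^2\le C\big\{n^{-1}+\varepsilon^{2/(2\gamma+1)}n^{-2\gamma/(2\gamma+1)}\big\}.$$
*The constants depend only on $\gamma$, $L$ and $\Phi$.*

*Proof.* By (2), $\|f-A(f)\|_\gamma\le C$. In the second case, write $f-A(f)=(f-g)-\{A(f)-A(g)\}$. Multilinearity and (2) give $\|f-A(f)\|_\gamma\le C\varepsilon$. Both claims now follow from
$$\sum_l\min(\varepsilon^22^{-2\gamma l},2^l/n)\le C\varepsilon^{2/(2\gamma+1)}n^{-2\gamma/(2\gamma+1)},$$
with $\varepsilon=1$ for the first claim. □

The first bound is the minimax rate over Sobolev balls, among all estimators (Efromovich, 1999). The second shows how the risk falls to the parametric order as $f$ approaches the model. The condition $m(\mathcal G)<\infty$ is plainly necessary for Theorem 4.1. So, among the wrapped stable and Student starts, such an estimator exists precisely for the normal family and the Student families with odd degrees of freedom, which include the Cauchy family.

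## 5 The unbiased JSH estimator

The estimator (8) may take negative values, and multiplicative corrections are designed to avoid this. For the von Mises start we can keep nonnegativity. Let $\tilde f$ be an estimator satisfying:

**A2.** $\tilde f$ is a probability density. For each $r<1$ there is $b$ such that $\sup_\theta\tilde f\le n^b$ whenever $n\ge4$ and $|T_n|\le rn$.

Let $\hat g$ be the von Mises maximum likelihood fit, with concentration $\hat\kappa$, and let $k_\nu(\theta)=e^{\nu\cos\theta}/I_0(\nu)$. The HG and JSH estimators of Ziane et al. (2025) result from applying the map
$$h\longmapsto h(\theta)\,\frac1n\sum_{i=1}^n\frac{k_\nu(\theta-\Theta_i)}{h(\Theta_i)}$$
once and twice to $\hat g$. After normalisation they are mixtures of von Mises densities with concentration at most $\hat\kappa+2\nu$, and so are bounded by $C(1+\hat\kappa+2\nu)^{1/2}$. They therefore satisfy A2 whenever $\nu$ is at most a fixed power of $n$. This allows cross validation over any polynomial range.

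Let $P_n$ be the empirical measure, and let $\Lambda_J$ project onto the frequencies $1\le|j|\le J$. Put $\tau=1$ if
$$\|\Lambda_J(P_n-\hat g)\|>8\sqrt{(J+\log^2n)/n}\quad\text{for some }1\le J\le n,\tag{10}$$
and $\tau=0$ otherwise.

Write $E_0$ for expectation under the uniform law. By sufficiency, conditional expectations given $T_n$ are the same under every von Mises law. Define
$$p=E_0[\tau\mid T_n],\qquad h(\theta)=E_0[\tau\tilde f(\theta)\mid T_n].$$
Let $H$ be the event that $E_0[\tau\|\tilde f\|^2\mid T_n]\le1/2$ and $h\le u_n$ almost everywhere. This event depends only on $T_n$. It implies $p\le1/2$, since $\|\tilde f\|\ge1$. Our estimator is
$$\check f=\begin{cases}\tau\tilde f+(1-\tau)\dfrac{u_n-h}{1-p}&\text{on }H,\\[2mm] u_n&\text{otherwise.}\end{cases}\tag{11}$$
The term $h$ cancels exactly the bias caused by choosing $\tilde f$ when the model is true.

### 5.1 Asymptotic properties

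**Theorem 5.1.** *Assume A2 and $n\ge4$.*

*(i) The estimator $\check f$ is a probability density and is exactly unbiased on the whole von Mises family.*

*(ii) At every von Mises density $g$,*
$$E_g\|\check f-g\|^2=E_g\|u_n-g\|^2+O(n^{-2}).$$
*The first term on the right is $O(1/n)$ and is the least MISE of any unbiased estimator.*

*(iii) Uniformly over densities $f\le L$,*
$$E_f\|\check f-f\|^2\le E_f\|\tilde f-f\|^2+C\inf_{J\ge1}\Big\{\frac{J+\log^2n}n+\sum_{|j|>J}|a_j(f)|^2\Big\}.$$

*(iv) If $f$ is bounded and is not von Mises, then $\Pr_f(\check f\ne\tilde f)\le Ce^{-cn}$, with constants depending on $f$.*

*Proof.* Since $\int h=p$, the estimator (11) is a probability density. On $H$ its conditional mean given $T_n$ is $h+(u_n-h)=u_n$, and off $H$ it equals $u_n$. This proves (i).

By completeness and Jensen's inequality, $\|u_n\|^2\le E_0[\|u_4\|^2\mid T_n]$, where $u_4$ uses the first four observations. So $E_f\|u_n\|^2\le CL^n$ for $f\le L$, by Theorem 3.3. Also $\check f\le2u_n$ whenever $\check f\ne\tilde f$, and
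$$E_0[\|\check f\|^2\mid T_n]\le\tfrac12+4\|u_n\|^2.\tag{12}$$
It therefore suffices to prove (ii)–(iv) for large $n$.

**Step 1: large resultants are negligible.** We have $E_0I_0(\kappa|T_l|)=I_0(\kappa)^l$ and $I_0(x)\asymp e^x/\sqrt{1+x}$. For $f\le L$ and $\kappa=1/(1-r)$, independence and Markov's inequality give
$$E_f\big[\|u_n\|^2;\,|T_n|>rn\big]\le L^nE_0\|u_4\|^2\,\Pr\nolimits_0(|T_{n-4}|>rn-4)\le C_r\sqrt n\,\{LI_0(\kappa)e^{1-\kappa}\}^n .$$
The quantity in braces tends to zero as $r\to1$. Fix $r=r(L)<1$ so that, with $\mathcal E=\{|T_n|\le rn\}$,
$$\Pr\nolimits_f(\mathcal E^c)\le E_f[\|u_n\|^2;\mathcal E^c]\le C2^{-n}.\tag{13}$$

**Step 2: conditioning on the resultant.** Fix $z$ with $|z|\le rn$. Let $g$ be the von Mises density with $a_1(g)=z/n$, so that $\hat g=g$ when $T_n=z$. Its concentration is bounded in terms of $r$, and all bounds in this step are uniform in $z$.

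Let $\chi$ be the planar characteristic function of $e^{i\Theta}$ under $g$, and let $q_l$ be the density of $T_l$ under $g$. Since $g\ge c$, we have $|\chi(\xi)|\le1-c+c|J_0(|\xi|)|$. Together with van der Corput's estimate, this gives
$$|\chi(\xi)|\le e^{-c|\xi|^2}\quad(|\xi|\le1),\qquad|\chi(\xi)|\le\min(e^{-c},C|\xi|^{-1/2})\quad(|\xi|\ge1).$$
Fourier inversion now yields, for large $l$ and $n$,
$$\sup q_l\le C/l,\qquad\sup|\nabla q_l|\le Cl^{-3/2},\qquad q_n(z)\ge c/n .$$
The last bound is the local central limit theorem at the mean. It is uniform because the rescaled inversion integrals converge, by the bounds on $\chi$, along every convergent sequence of parameters.

Given $T_n=z$, any $l$ of the observations have joint density
$$\frac{q_{n-l}(z-e^{ix_1}-\dots-e^{ix_l})}{q_n(z)}\prod_{i=1}^lg(x_i).$$
For $l=1$, the ratio varies by at most $Cn^{-1/2}$ and has mean one under $g$. Hence
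$$\sup_\theta|u_n-\hat g|\le Cn^{-1/2}\quad\text{on }\mathcal E.\tag{14}$$

For $l=\lfloor n/2\rfloor$ or $\lceil n/2\rceil$, the ratio is at most $C$. If (10) holds, it also holds with $P_n$ replaced by the empirical measure of one of the two halves of the sample. Apply (9) with $N\ge n/3$ and $M=2(J+\log^2n)$, and sum over $J$. This gives
$$p\le Ce^{-c\log^2n}\quad\text{on }\mathcal E.\tag{15}$$

On $\mathcal E$, A2 gives $h\le n^bp$ and $E_0[\tau\|\tilde f\|^2\mid T_n]\le n^{b}p$, while (14) gives $c\le u_n\le C$. Consequently, for large $n$,
$$\mathcal E\subset H,\qquad\sup_\theta\Big|\frac{u_n-h}{1-p}-u_n\Big|\le\frac1n\quad\text{on }\mathcal E.\tag{16}$$

**Step 3: proof of (ii).** Take $L=\sup g$. Since $E_g[\check f\mid T_n]=u_n$, the two MISEs differ by $E_g\|\check f-u_n\|^2$. The contribution of $\mathcal E$ is $O(n^{-2})$ by A2, (15) and (16). That of $\mathcal E^c$ is $O(2^{-n})$ by (12) and (13).

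Averaging $u_4$ over disjoint groups of four observations gives an unbiased estimator with MISE $O(1/n)$. The minimal MISE, that of $u_n$, is no larger.

**Step 4: proof of (iii).** By (13) and (16), it remains to bound the loss on $\mathcal E\cap\{\tau=0\}$. There $\|\check f-\hat g\|\le Cn^{-1/2}$. The loss is bounded on this event, so the case $J>n$ is immediate. Increasing $J$ if necessary, we may assume $\log^2n\le J\le n$.

The failure of (10) gives
$$\|\hat g-f\|\le8\sqrt{2J/n}+\|\Lambda_J(P_n-f)\|+\Big(\sum_{|j|>J}|a_j(f)|^2\Big)^{1/2}+\Big(\sum_{|j|>J}|a_j(\hat g)|^2\Big)^{1/2}.$$
The second term has mean square at most $2J/n$. The last is at most $Ce^{-J}\le C/n$, because $\hat\kappa$ is bounded on $\mathcal E$. This proves (iii).

**Step 5: proof of (iv).** The von Mises densities with $|a_1(g)|\le r$ form a compact subset of $L^2$ that does not contain $f$. So there are $J$ and $\eta>0$ with $\|\Lambda_J(f-g)\|\ge2\eta$ for all of them. By Hoeffding's inequality and (13), outside an event of probability $Ce^{-cn}$ both $\mathcal E$ and $\|\Lambda_J(P_n-f)\|\le\eta$ hold. For large $n$ we then have $\tau=1$, and $\check f=\tilde f$ by (16). □

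**Remark 3.** For the wrapped Cauchy start, a transformation kernel estimator in the sense of Wand et al. (1991) is already nonnegative and exactly unbiased. The wrapped Cauchy laws are the Möbius images of the uniform law. For $n\ge3$ the maximum likelihood fit is almost surely unique, and it is Möbius equivariant (McCullagh, 1996).

Apply to the data a Möbius map that sends the fit to the uniform law, form the von Mises kernel estimator with a fixed $\nu$, and transform back. The map is unique up to rotation, so the result is well defined and Möbius equivariant. Under the uniform law its mean is rotation invariant, hence uniform. Equivariance then gives unbiasedness on the whole family.

## 6 Conclusion

For a start satisfying A1, a semiparametric estimator with zero bias on the model and minimax rates elsewhere exists exactly when $m(\mathcal G)$ is finite. We determined this number for the von Mises family and for all wrapped stable and wrapped Student families. For the von Mises start, the JSH estimator can be made exactly unbiased while remaining a probability density, and at a bounded density outside the model it is changed only with exponentially small probability.

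We have not decided whether the wrapped normal family, or the wrapped Student families with odd $d\ge3$, have a nonnegative unbiased estimator. The projected normal start is also not covered. The thresholds in (8) and (10) were chosen for the proofs, and we make no claim about numerical performance in small samples.
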